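# ATOMS AND THE CHOICE OF *k* BY ERROR PROBABILITY ESTIMATES IN *k*-NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have distribution $\mu$ on $R^d$ and let $\theta$ take $s$ values. In the $k$-NN rule with distance ties broken by indices, choose $k\le K$ by minimizing the deleted error estimate. Let $\mathcal E_K(\mu)$ be the large-sample excess of the resulting error probability over the Bayes error, for the least favorable class probabilities. For the best nonrandom $k\le K$ this excess has order $K^{-1/2}$, whatever $\mu$ is. We show that if $\mu$ consists of $m$ atoms, then $\mathcal E_K(\mu)$ has exact order $K^{-(1+\nu)/2}$, where $\nu=\nu(m,s)>0$ is given by a Dirichlet eigenvalue on a sphere. For two classes, or for any $s$ under a summability condition on the atoms, we show that $\mathcal E_K(\mu)=o(K^{-1/2})$ if and only if
$$\sum_m m^2s^{-m}\log\frac1{\mu(A_m)}=\infty$$
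for every sequence of disjoint Borel sets $A_m$.

---

Let $Z^n=\{(X_j,\theta_j),\ j\le n\}$ consist of independent copies of a random vector $(X,\theta)$ in $R^d\times\{1,\dots,s\}$, $s\ge2$. Write $\mu$ for the distribution of $X$, $P(x)$ for the vector of class probabilities $P_i(x)=P(\theta=i\mid X=x)$, and $R^*=1-E\max_iP_i(X)$ for the Bayes error.

The $k$-NN estimate $\theta_n^{(k)}$ is the most frequent class among the $k$ observations nearest to $X$ in Euclidean distance. Of two equally distant observations, the one with the smaller index counts as nearer. Voting ties are broken uniformly at random, independently for each decision. Put
$$L_n^{(k)}=P(\theta_n^{(k)}\ne\theta\mid Z^n),\qquad R^{(k)}=\lim_{n\to\infty}EL_n^{(k)},\qquad \hat R_{nk}=\frac1n\sum_{j=1}^nI_{(\theta_j\ne\theta_{nj}^{(k)})},$$
where $\theta_{nj}^{(k)}$ is the decision at $X_j$ made without the $j$-th observation.

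Bai [1] proved that $\hat R_{nk}\to R^{(k)}$ exponentially fast when $\mu$ is nonatomic. Sun [2] called an atom $x$ *regular* if the positive entries of $P(x)$ are equal, and proved

**Theorem** (Sun). *The estimate $\hat R_{nk}$ converges in probability to a constant if and only if all atoms are regular. It then converges to $R^{(k)}$ exponentially fast.*

A main use of $\hat R_{nk}$ is to choose $k$, and we ask what irregular atoms do to that choice. They turn out to help. At such atoms the limiting error depends on the sample, and the estimate finds the values of $k$ for which the sample is lucky. To measure the gain we introduce the following

**Definition.** *Let $\hat k_n$ be the smallest minimizer of $\hat R_{nk}$ over $1\le k\le K$. Put*
$$\mathcal E_K(\mu)=\sup\Big\{\lim_{n\to\infty}EL_n^{(\hat k_n)}-R^*\Big\},$$
*the supremum being over all class probabilities $P(\cdot)$, with $\mu$ fixed.*

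The limit exists by Lemma 1 below. Note that $n\to\infty$ first, and that the least favorable $P(\cdot)$ may depend on $K$.

The classical bounds for $R^{(k)}-R^*$ are of order $k^{-1/2}$ (see [3] and [4, Chapter 5]). No nonrandom choice of $k$ improves this order, even one that knows the distribution. Indeed, by (5) and (6) below, for every $\mu$
$$\sup\Big\{\min_{k\le K}R^{(k)}-R^*\Big\}\asymp K^{-1/2}.\tag{1}$$
The choice of $k$ and the accuracy of cross-validation are studied in [4, Chapter 26], [5] and [6]. We know of no earlier result in which a choice of $k\le K$ beats the order (1).

The correct order involves Brownian motion. Let $\Sigma_1$ be the square matrix of size $s-1$ with diagonal entries $2$ and other entries $1$. It is the covariance matrix of $(B_1-B_j)_{2\le j\le s}$ for independent standard normal $B_j$. Let $N=m(s-1)$, let $\Sigma$ be block diagonal with $m$ blocks $\Sigma_1$, and put
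$$\Gamma=\{x\in R^N:\ \min_ix_i<0\}.$$
For $N\ge2$, let $\nu=\nu(m,s)$ be the positive root of $\nu(\nu+N-2)=\lambda$, where $\lambda$ is the first Dirichlet eigenvalue of the spherical Laplacian on the part of the unit sphere lying in $\Sigma^{-1/2}\Gamma$. For $N=1$ put $\nu=1$.

**Theorem 1.** *Let $\mu=(1-\varepsilon)\mu_0+\varepsilon\mu_1$, where $0\le\varepsilon\le1/2$, the distribution $\mu_0$ is supported on exactly $m$ points, and the distribution $\mu_1$ is nonatomic. There are constants $0<c<C<\infty$, depending only on $s$ and $\mu_0$, such that for all $K\ge1$*
$$cK^{-1/2}(\varepsilon+K^{-1/2})^{\nu}\le\mathcal E_K(\mu)\le CK^{-1/2}(\varepsilon+K^{-1/2})^{\nu}.\tag{2}$$

For $\varepsilon=0$ the first cases are as follows.

| Classes | Atoms | Cone $\Sigma^{-1/2}\Gamma$ | $\nu$ | Order of $\mathcal E_K$ |
|---|---|---|---|---|
| 2 | 1 | half-line | $1$ | $K^{-1}$ |
| 3 | 1 | wedge of angle $4\pi/3$ | $3/4$ | $K^{-7/8}$ |
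| 2 | 2 | wedge of angle $3\pi/2$ | $2/3$ | $K^{-5/6}$ |
| 2 | 3 | Fichera corner | about $0.454$ | about $K^{-0.727}$ |

The second theorem decides when there is any gain in order. Let $w_1\ge w_2\ge\cdots$ be the masses of the atoms of $\mu$, continued by zeros if necessary, and let $\log(1/0)=\infty$.

**Theorem 2.** *Suppose that $s=2$, or that*
$$\sum_mw_m^\alpha<\infty\quad\text{for some }0<\alpha<1.\tag{3}$$
*Then the following are equivalent:*

(i) $\sqrt K\,\mathcal E_K(\mu)\to0$ *as* $K\to\infty$;

(ii) $\liminf_{K\to\infty}\sqrt K\,\mathcal E_K(\mu)=0$;

(iii) $\sum_m m^2s^{-m}\log(1/\mu(A_m))=\infty$ *for all disjoint Borel sets* $A_1,A_2,\dots$.

*Under* (3) *they are also equivalent to*

(iv) $\mu$ *is purely atomic and* $\sum_m m^2s^{-m}\log(1/w_m)=\infty$.

Thus geometric and Poisson laws give no gain in order. For masses proportional to $\exp(-s^m/m^\beta)$ there is a gain exactly when $\beta\le3$. When $s\ge3$ and (3) fails, our proof gives only (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

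Below, $c$ and $C$ are positive finite constants that may change from line to line. They never depend on $K$, $\varepsilon$ or the class probabilities. Inequalities between vectors hold coordinatewise, $|\cdot|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)$.

We begin with the vote at a single point. Given a probability vector $p$, number the classes so that $p_1$ is largest, and put $b_j=p_1-p_j$. For independent labels with law $p$, let $V_j(k)$ be the number of ones minus the number of $j$'s among the first $k$ labels. Write $V(k)=(V_2(k),\dots,V_s(k))$, and say that class 1 *leads* at time $k$ if $V(k)>0$.

Let $e_k$ be the average of $b_j$ over the classes $j$ with the most votes at time $k$, and put $r_k(p)=Ee_k$. If class 1 leads, then $e_k=0$. A class $j\ge2$ with the most votes has $V_j(k)\le0$. With Hoeffding's inequality this gives
$$e_k\le\frac{|V(k)-EV(k)|}k,\qquad r_k(p)\le\sum_{j\ge2}b_je^{-kb_j^2/2}\le\frac s{\sqrt k}.\tag{5}$$

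Let $p^\delta$ be the probability vector with $p_2=\dots=p_s=(1-\delta)/s$. For $0\le\delta\le1$ it has $b_j=\delta$ for $j\ge2$, and $e_k\ge\delta/2$ unless class 1 leads. Its $\chi^2$-divergence from the uniform law $p^0$ is $(s-1)\delta^2$. By Pinsker's inequality, samples of size $k$ from $p^\delta$ and $p^0$ are within $\delta\sqrt{sk}$ in total variation. Under $p^0$ class 1 is elected with probability $1/s\le1/2$, so
$$r_k(p^\delta)\ge\delta/4\quad\text{if }0\le\delta\sqrt{sk}\le1/4.\tag{6}$$

Let $H$ be the set of atoms. For $x\in H$, define $e_k(x)$ from the successive labels observed at $x$, numbering the classes separately at each atom. The label sequences at different atoms are independent.

The first lemma makes explicit the random limit behind Step 2 of [2]. Its proof uses standard methods from [4].

**Lemma 1.** *For every distribution of $(X,\theta)$ and every $k$, both $\hat R_{nk}$ and $L_n^{(k)}$ converge a.s. to*
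$$L^{(k)}=R^*+\int_{R^d\setminus H}r_k(P(x))\,d\mu+\sum_{x\in H}\mu(x)e_k(x).\tag{7}$$
*Consequently $L_n^{(\hat k_n)}\to\min_{k\le K}L^{(k)}$ a.s., and $\mathcal E_K(\mu)=\sup E\min_{k\le K}(L^{(k)}-R^*)$.*

*Proof of Lemma 1.* Split each quantity according to the location of the point being classified. Once an atom $x$ has been observed $k$ times, the decision at $x$ uses its first $k$ labels. So does the deleted decision for every later observation at $x$. By the strong law, the contribution of $x$ tends in both cases to $\mu(x)(1-\max_iP_i(x)+e_k(x))$. The atoms outside a finite set contribute, in the upper limit, at most their total mass.

Let $T_n$ and $T_n'$ be the contributions of $R^d\setminus H$ to $\hat R_{nk}$ and $L_n^{(k)}$. By Stone's lemma [4, Lemma 5.4], $E|f(X_{(l)})-f(X)|\to0$ for bounded Borel $f$ and fixed $l$, where $X_{(l)}$ is the $l$-th neighbor of $X$. Hence
$$ET_{n+1}=ET_n'\to\int_{R^d\setminus H}\big(1-\max_iP_i(x)+r_k(P(x))\big)\,d\mu.$$

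It remains to prove concentration. The set $R^d\setminus\{z\}$ is a union of $\gamma=\gamma(d)$ cones with vertex $z$, in each of which $\|y-z\|\le\|x-z\|$ implies $\|x-y\|<\|x-z\|$. So an observation at $z$ is among the $k$ neighbors of at most $k\gamma$ observations located elsewhere. Omit from $T_n$ the terms whose $X_j$ is repeated in the sample, which a.s. changes nothing. Altering one observation, together with the randomization of its decision, then changes $T_n$ by at most $(2k\gamma+3)/n$.

Let $B_x$ be the smallest closed ball with center $x$ and mass at least $n^{-2/3}$. Define $T_n''$ like $T_n'$, but integrate only over those $x$ for which $B_x$ contains at least $k$ observations. A binomial tail bound gives $\sum_nE|T_n'-T_n''|<\infty$. If $z\in B_x$, the open ball with center $x$ and radius $\|x-z\|$ has mass at most $n^{-2/3}$. The same cones therefore give $\mu\{x\ne z:z\in B_x\}\le\gamma n^{-2/3}$. So altering one observation changes $T_n''$ by at most $2\gamma n^{-2/3}$.

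The bounded differences inequality [4, Theorem 9.2] and the Borel–Cantelli lemma now give $T_n-ET_n\to0$ and $T_n''-ET_n''\to0$ a.s. This proves (7). The last assertions follow because $L_n^{(\hat k_n)}-\min_{k\le K}\hat R_{nk}\to0$ a.s. $\square$

Call a random walk $S$ in $R^N$ *standard* if it starts at $0$ and its iid steps have mean zero, covariance $\Sigma$, and norm at most $4\sqrt s$.

**Lemma 2.** *For every $p$, the walk $V$ can be coupled with a standard walk $S$ in $R^{s-1}$ so that $V(k)\ge\sqrt{p_1}\,S(k)$ for all $k$. For $p=p^0$, the walk $\sqrt s\,V$ is itself standard.*

*Proof of Lemma 2.* A step $\xi$ of $V$ has mean $b=(b_2,\dots,b_s)$ and covariance $p_1\Sigma_1-\operatorname{diag}(b)-bb^T$. Take $\zeta,\zeta_2,\dots,\zeta_s$ independent of each other and of $\xi$. Let $\zeta$ be uniform on $\{0,1\}$, and let $\zeta_j\in\{0,1+2b_j\}$ have mean $2b_j$. The nonnegative vector $\xi'=(\zeta\zeta_j)_j$ has mean $b$ and covariance $\operatorname{diag}(b)+bb^T$. Use $(\xi-\xi')/\sqrt{p_1}$ as the step of $S$, and note that $p_1\ge1/s$. $\square$

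Write $\Delta(x)=-\min_ix_i$, so that $\Gamma=\{\Delta>0\}$. We use the following result of DeBlassie [7] and Bañuelos and Smits [8], after a linear change of variables. If $W$ is Brownian motion with covariance $\Sigma$, then for $x\in\Gamma$
$$t^{\nu/2}P(x+W(v)\in\Gamma\text{ for all }v\le t)\to u(x)\qquad(t\to\infty),\tag{8}$$
where $u$ is positive on $\Gamma$, homogeneous of degree $\nu$, and satisfies $\operatorname{tr}(\Sigma D^2u)=0$. The result requires the spherical domain to be connected and regular for the Dirichlet problem. This holds here, since it is the complement of a spherical simplex. For $N=1$, (8) follows from the reflection principle. As $\Gamma$ contains a half-space, $\nu\le1$. For $s=2$ these exponents were studied by Ben-Naim and Krapivsky [9].

Estimates like the next lemma, and the method of perturbing $u$, belong to the theory of random walks in cones of Varopoulos [10] and Denisov and Wachtel [11]. We give a proof because $\Gamma$ is in general neither convex nor smooth, and because we need uniformity in the step law.

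**Lemma 3.** *There are $c,C,h_0$, depending only on $m$ and $s$, such that every standard walk in $R^N$ has the following properties.*

(a) *For $h\ge0$ and $n\ge1$,*
$$P(\Delta(S(k))\ge-h\text{ for all }k\le n)\le C(1+h)^\nu n^{-\nu/2}.$$

(b) *For $h_1\ge h\ge h_0$, the sequence $\Delta(S(k))$ enters $[h_1,\infty)$ before $(-\infty,-h]$ with probability at least $c(h/h_1)^\nu$.*

*Proof of Lemma 3.* Normalize $u$ so that $u(-\mathbf 1)=1$. By (8), $u$ is nonincreasing in each coordinate. Since $x\ge-\Delta(x)\mathbf 1$, monotonicity and Euler's identity give
$$u(x)\le\Delta(x)^\nu,\qquad \nu u(x)=\sum_ix_i\partial_iu(x)\le\Delta(x)\sum_i|\partial_iu(x)|.\tag{9}$$

The open cube $\{y:|y-x|<\Delta(x)\}$ lies in $\Gamma$. On the concentric cube of half the size, Harnack's inequality and the interior derivative estimates bound the third derivatives of $u$ by $Cu(x)\Delta(x)^{-3}$, and those of $\sqrt u$ by $C\sqrt{u(x)}\,\Delta(x)^{-3}$. Let $\xi$ be a step of $S$. For $\Delta(x)\ge8\sqrt s$, Taylor's formula gives
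$$Eu(x+\xi)-u(x)=O(u\Delta^{-3}),$$
$$E\sqrt{u(x+\xi)}-\sqrt{u(x)}=-\tfrac18u^{-3/2}\nabla u^T\Sigma\nabla u+O(\sqrt u\,\Delta^{-3}).$$
By (9), the first expression is $O(\sqrt u\,\Delta^{-5/2})$, and the second is at most $-c\sqrt u\,\Delta^{-2}$ for large $\Delta$. Hence, for every sufficiently large constant $r\ge8\sqrt s$, the functions $f_\pm=u\pm\sqrt u$ satisfy
$$Ef_+(x+\xi)\le f_+(x),\qquad Ef_-(x+\xi)\ge f_-(x)\qquad\text{when }\Delta(x)\ge r.\tag{10}$$

For (b), put $x_k=S(k)-h\mathbf 1$ and stop when $\Delta(x_k)<r$ or $\Delta(x_k)\ge h+h_1$. The stopping time is a.s. finite, because from any position the lowest coordinate has a fixed positive chance of falling by $h+h_1$ within a fixed number of steps. Let $q$ be the probability of stopping in the second way. Optional stopping for the bounded submartingale $f_-(x_k)$, together with (9), gives
$$h^\nu-h^{\nu/2}\le r^\nu+(3h_1)^\nu q.$$
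This proves (b) if $h_0$ is large.

For (a) we need a simple observation. Let $M$ be a centered walk with bounded steps and let $t_0<\dots<t_j$. Let $F_0\supset\dots\supset F_j$ be events, with $F_i$ determined by the first $t_i$ steps. Minkowski's inequality and independence of the increments give
$$\big(E[\,|M(t_j)|^2;F_j]\big)^{1/2}\le C\sqrt{t_0}+C\sum_{i=1}^j\sqrt{t_iP(F_{i-1})}.\tag{11}$$

Now put $h'=h+r$ and $x_k=S(k)-h'\mathbf 1$, and let $F_j$ be the event in (a) for $n=4^j$. Fix $J$ and set
$$Q=\max\Big\{h'^\nu,\ \max_{j\le J}2^{j\nu}P(F_j)\Big\}.$$
If $2^j<h'$, then $2^{j\nu}P(F_j)\le h'^\nu$. Consider $j\le J$ with $2^j\ge h'$, put $n=4^j$, and let $0<\eta<1$. We divide $F_j$ into three parts.

On the first part $\Delta(x_n)\le\eta\sqrt n$, so some coordinate of $x_n$ lies in $[-\eta\sqrt n,0]$. Conditioning on the first $n/4$ steps and using the Berry–Esseen theorem, we bound its probability by $C(\eta+2^{-j})P(F_{j-1})$.

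On the second part $|S(n)|\ge\sqrt n/\eta$. By (11) with $t_i=4^i$, its probability is at most $C\eta^2Q2^{-j\nu}$.

On the remaining part $x_n/\sqrt n$ lies in the compact set $\{\Delta\ge\eta,\ |x|\le1+1/\eta\}\subset\Gamma$, so $u(x_n)\ge c_\eta2^{j\nu}$. By (10), $E[u(x_n);F_j]\le f_+(x_0)\le2h'^\nu$, and Markov's inequality applies.

Adding the three bounds and using $2^{-j}\le1/r$, we get
$$2^{j\nu}P(F_j)\le C(\eta+1/r)Q+C_\eta h'^\nu,$$
with $C$ independent of $\eta$ and $r$. Choose these two constants so that $C(\eta+1/r)\le1/2$. Then $Q\le Ch'^\nu$ for every $J$, and (a) follows by monotonicity in $n$. $\square$

Put $g(m)=m^2s^{-m}$. The last lemma uses the second moment method for exceptional times, as found for example in [12].

**Lemma 4.** *Let $W_1,W_2,\dots$ be independent Brownian motions in $R^{s-1}$ with covariance $\Sigma_1$. Let $m_0\le m_1\le\cdots$ be positive integers with $\sum_lg(m_l)=\infty$. Then a.s., for infinitely many $l$, there is $t\in(4^{-l-1},4^{-l})$ such that $W_i(t)>0$ for all $i\le m_l$.*

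*Proof of Lemma 4.* By symmetry among the classes, $P(W_1(t)>0)=1/s$. For $y>0$ put $\psi(y)=P(W_1(e^y)>0\mid W_1(1)>0)$. Then
$$\psi(y)\le1/s+Ce^{-y/2},\qquad\psi(y)\le\exp(-c\min(1,\sqrt y)).\tag{12}$$
To see this, write $e^{-y/2}W_1(e^y)=e^{-y/2}G+\eta G'$, where $G=W_1(1)$, $G'$ is an independent copy of $G$, and $\eta=\sqrt{1-e^{-y}}$. The first bound is trivial for $y\le1$. For $y\ge1$ it follows by conditioning on $G$, since the coordinates of $G'$ have bounded densities. For the second bound, the event $\{G>0,\ G_1<\eta,\ G_1'<-1\}$ has probability at least $c\eta$, and it excludes $W_1(e^y)>0$.

Let $m(v)=m_l$ for $l\log4\le v<(l+1)\log4$. Let $F(v)$ be the event that $W_i(e^{-v})>0$ for all $i\le m(v)$, and put
$$U_L=\int_0^Lm(v)^2I_{F(v)}\,dv.$$
Then $EU_L=\int_0^Lg(m(v))\,dv\to\infty$. For $0<y<v$ and $m=m(v-y)$,
$$P(F(v)\cap F(v-y))=s^{-m(v)}\psi(y)^m.$$

If $y\ge2\log m$, then $\psi(y)^m\le Cs^{-m}$ by (12). Such pairs contribute at most $C(EU_L)^2$ to $EU_L^2$.

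For fixed $v$, the integral of $m^2\psi(y)^m$ over the remaining $y$ is bounded. Indeed, on $y\le1$ the number $m$ takes at most two values, and $\int_0^\infty m^2e^{-cm\sqrt y}dy=2/c^2$. For $1<y<2\log m$ the integrand is at most $m^2e^{-cm}\le C/m\le Ce^{-y/2}$.

Thus $EU_L^2\le C(EU_L)^2+CEU_L$, and the Paley–Zygmund inequality gives $P(U_\infty=\infty)>0$. So the event in the lemma has positive probability. It is a tail event for the independent families of increments over the intervals $[4^{-l-1},4^{-l}]$, and therefore has probability one. $\square$

*Proof of Theorem 1.* Join the vote walks of the $m$ atoms into one walk $V$ in $R^N$. Put $T=\max(1,\lceil\varepsilon^2K\rceil)$, so that $T\le K$ and $\sqrt{T/K}\asymp\varepsilon+K^{-1/2}$. We must show that $\mathcal E_K(\mu)\asymp K^{-1/2}(T/K)^{\nu/2}$.

**Step 1. The upper bound.** Fix any class probabilities. Call $k$ *good* if $V(k)>0$. At a good $k$ the atoms contribute nothing to the sum in (7).

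Let $S$ be the standard walk obtained by applying Lemma 2 independently at each atom. If $k$ is not good, then $\Delta(S(k))\ge0$, and hence $\Delta(S(k)-S(t))\ge-|S(t)|$ for every $t$. Condition on $S(t)$, apply Lemma 3(a), and use $E(1+|S(t)|)^\nu\le Ct^{\nu/2}$. For $1\le t\le n$ this gives
$$P(\text{no }k\in[t,n]\text{ is good})\le C(t/n)^{\nu/2},\tag{13}$$
the case $n<2t$ being trivial.

Let $\kappa$ be the last good $k\le K$, with $\kappa=0$ if there is none. By (13), $P(\kappa<t)\le C(t/K)^{\nu/2}$ for all real $t\ge1$. Take $k=\kappa$ when $\kappa\ge T$, and $k=K$ otherwise. With $M=V-EV$, (5) and (7) give
$$E\min_{k\le K}(L^{(k)}-R^*)\le\varepsilon\sup_pE[r_\kappa(p);\kappa\ge T]+\frac{s\varepsilon}{\sqrt K}+\frac1KE[\,|M(K)|;\kappa<T].\tag{14}$$

For $b>0$, using $t^{\nu/2}\le T^{(\nu-1)/2}t^{1/2}$ for $t\ge T$, we have
$$E[be^{-\kappa b^2/2};\kappa\ge T]\le\int_T^\infty\frac{b^3}2e^{-tb^2/2}P(\kappa<t)\,dt\le CK^{-\nu/2}T^{(\nu-1)/2}.$$
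By (5) and $\varepsilon\le\sqrt{T/K}$, the first two terms of (14) are therefore at most $CK^{-1/2}(T/K)^{\nu/2}$.

For the third term, apply (11) with $t_i=\min(4^iT,K)$, up to the first $i$ with $t_i=K$, and let $F_i$ be the event that no $k\in[T,t_i]$ is good. By (13),
$$\big(E[\,|M(K)|^2;\kappa<T]\big)^{1/2}\le C\sqrt K\,(T/K)^{\nu/4}.$$
The Cauchy–Schwarz inequality supplies the further factor $P(\kappa<T)^{1/2}\le C(T/K)^{\nu/4}$. The upper bound follows.

**Step 2. The lower bound.** Use $p^\delta$ at the atoms and $p^{\delta'}$ elsewhere, where
$$\delta=\frac1{4\sqrt{sK}},\qquad\delta'=\frac1{4\sqrt{sT}}.$$
If $1\le k<T$, then $\varepsilon^2K\ge T/2$, and (6) gives $L^{(k)}-R^*\ge\varepsilon\delta'/4\ge c/\sqrt K$. If $\Delta(V(k))>0$, then class 1 is beaten at some atom, and again $L^{(k)}-R^*\ge c/\sqrt K$. So it suffices to prove
$$P(\Delta(V(k))>0\text{ for }T\le k\le K)\ge c(T/K)^{\nu/2}.\tag{15}$$
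We build this event in three stages.

*First stage.* There are nonrandom $T'\ge T$ and $h$, with $\max(h_0,\sqrt T)\le h\le C\sqrt T$, such that with probability at least $c$
$$\Delta(V(k))>0\quad(T\le k\le T'),\qquad V(T')\le-h\mathbf 1.$$
If $T$ is at least a large integer $T_0$, take $T'=T$ and $h=\sqrt T$. The central limit theorem applies uniformly, since $\delta\sqrt T\le1$. If $T<T_0$, take $h=T_0$ and $T'=(s-1)T_0$, and require the first $T'$ labels at each atom to run cyclically through $2,\dots,s$.

*Second stage.* Put $V'(k)=V(T'+k)-V(T')$ and $h_1=\lceil h+2\sqrt K\rceil$. Let $\sigma$ be the first time at which $\Delta(V')\ge h_1$. Let $F$ be the event that $\sigma<\infty$ and $\Delta(V'(k))>-h$ for all $k\le\sigma$. After a successful first stage, $F$ keeps $\Delta(V)$ positive up to time $T'+\sigma$.

Write $P_a$ for probabilities when the labels have law $p^a$, with $V'$ still measured from class 1 if $a<0$. Lemma 3(b), applied to $\sqrt s\,V'$, gives $P_0(F)\ge c(T/K)^{\nu/2}$.

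To pass from $P_0$ to $P_\delta$, consider the function $(1+(s-1)a)(1-a)^{s-1}$. It increases from $0$ on $[-1/(s-1),0]$, has a nondegenerate maximum at $0$, and decreases on $[0,1]$. So it takes the same value at $\delta$ and at some $\delta^-\in[-C\delta,0)$. Labels with law $p^{\delta^-}$ can be obtained from uniform labels by changing some ones into other classes. This lowers the path and preserves $F$, so $P_{\delta^-}(F)\ge P_0(F)$.

Put $\rho=(1-\delta^-)/(1-\delta)$, so that $1<\rho\le1+C\delta$. The likelihood ratio of $p^\delta$ to $p^{\delta^-}$ is $\rho^{s-1}$ at label 1 and $\rho^{-1}$ at every other label. The likelihood ratio up to time $\sigma$ is therefore $\rho^{\sum_iV_i'(\sigma)}$. Since $V'(\sigma)\ge-h_1\mathbf 1$ and $\delta h_1\le C$,
$$P_\delta(F)\ge\rho^{-Nh_1}P_{\delta^-}(F)\ge c(T/K)^{\nu/2}.$$

*Third stage.* At time $T'+\sigma$ some coordinate of $V$ is below $-2\sqrt K$. Its total drift over the next $K$ steps is at most $\sqrt K/4$, and each step has variance at most $1$. By Kolmogorov's inequality it stays negative during these steps with conditional probability at least $1/2$.

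The strong Markov property now gives (15), and Theorem 1 is proved. $\square$

*Proof of Theorem 2.* The implication (i)$\Rightarrow$(ii) is trivial. Also (iii)$\Rightarrow$(iv). Indeed, a nonzero nonatomic part could be divided into sets of masses $c2^{-m}$, contradicting (iii), and the series in (iv) comes from taking single atoms. It remains to prove (ii)$\Rightarrow$(iii), and to deduce (i) from (iii) when $s=2$ and from (iv) under (3). For $l\ge0$ write
$$I_l=\{k:\ 4^{-l-1}K<k\le4^{-l}K\}.$$

**Step 1. (ii)$\Rightarrow$(iii).** If $\mu(H)<1$, then (6) and (7) give $\mathcal E_K(\mu)\ge c/\sqrt K$. So let $\mu$ be purely atomic, and suppose that the series in (iii) converges for some disjoint sets $A_i$. We show that again $\mathcal E_K(\mu)\ge c/\sqrt K$.

Fix $0<\eta<1$. On $A_i$ use the class probabilities $p^{\min(\delta_i,1)}$, where
$$\delta_i=\frac{\eta2^i}{\mu(A_i)\sqrt K}.$$
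Elsewhere they are arbitrary. Let $m_l$ be the largest $m$ such that $\eta4^i2^{-l}\le\mu(A_i)$ for all $i\le m$. These numbers are finite, nondecreasing in $l$, and independent of $K$. Moreover $m_0\to\infty$ as $\eta\to0$, and we take $\eta$ so small that $m_0\ge1$. For $k\in I_l$ and $i\le m_l$ we have $\delta_i\sqrt k\le2^{-i}$, and in particular $\delta_i\le1$.

Call $A_i$ *favorable* at time $k$ if its atoms at which class 1 leads have total mass at least $(1-2^{-i})\mu(A_i)$. If $k\in I_l$ and some $A_i$ with $i\le m_l$ is not favorable, then
$$L^{(k)}-R^*\ge2^{-i}\mu(A_i)\frac{\delta_i}2=\frac\eta{2\sqrt K}.\tag{16}$$

Put $m=m_l$ and divide $(4^{-l-1}K,4^{-l}K]$ into $m^2$ equal intervals. The integers in one of them, if there are any, form a range $[t,t+n]$ with $n/t\le3/m^2$.

Consider one atom with uniform labels. Class 1 leads at time $t$ with probability at most $1/s$. If it leads later in the range but not at $t$, then for some $j$
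$$-\max_{0\le v\le n}\big(V_j(t+v)-V_j(t)\big)<V_j(t)\le0.$$
The maximum is independent of $V_j(t)$ and has mean at most $2\sqrt n$. Each value of $V_j(t)$ has probability at most $C/\sqrt t$. Hence class 1 leads somewhere in the range with probability at most $1/s+C/m$. For an atom of $A_i$, $i\le m$, the total variation bound adds at most $\sqrt s\,2^{-i}$.

Apply Markov's inequality to the mass of the atoms of $A_i$ at which class 1 leads somewhere in the range, and use independence between the sets. The probability that $A_1,\dots,A_m$ are all favorable at some common $k\in I_l$ is at most
$$m^2\prod_{i=1}^m\frac{1/s+C/m+\sqrt s\,2^{-i}}{1-2^{-i}}\le Cg(m),$$
where $C$ depends only on $s$.

If $m_l=m$, then $2^l<4^{m+1}/\mu(A_{m+1})$. So the probability that (16) fails for some $k\le K$ is at most
$$C\sum_{m\ge m_0}g(m)\Big(2m+3+\log_2\frac1{\mu(A_{m+1})}\Big).$$
This is the tail of a convergent series, so it is less than $1/2$ for small $\eta$. Then $\mathcal E_K(\mu)\ge\eta/(4\sqrt K)$ for all $K$, and (ii) fails.

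**Step 2. Sufficiency.** Now $\mu$ is purely atomic. Take any sequence of values $K\to\infty$, with class probabilities depending on $K$, and put
$$Y_K=\sqrt K\min_{k\le K}(L^{(k)}-R^*).$$
Taking $k=K$ and using (5) and Jensen's inequality, we get $EY_K^2\le s$. It is therefore enough to show that, for each $0<\eta<1$, $P(Y_K>3\eta)\to0$ along a subsequence.

Along a subsequence we shall find numbers $0<z_1\le z_2\le\dots\le\infty$ with
$$\sum_mg(m)\log^+z_m=\infty,\tag{17}$$
and, for each $K$, a finite or infinite nonrandom list of distinct atoms $x_1,x_2,\dots$. With $m_l=\min\{m:z_m>4^l\}$, they will have two properties.

(A) For large $K$, the atoms outside the list contribute at most $2\eta/\sqrt K$ to each $L^{(k)}-R^*$.

(B) For each $l$, all large $K$, and all $k\in I_l$,
$$\sum_{i>m_l}\mu(x_i)r_k(P(x_i))\le C2^{-l}/\sqrt K.$$

*The case of* (3) *and* (iv). List all atoms by decreasing mass and put $z_m=1/\sum_{i>m}w_i$. Since $\sum_{i>m}w_i\le Cw_m^{1-\alpha}$, (iv) gives (17). Property (A) is trivial, and (B) follows from $r_k\le s/\sqrt k$.

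*The case of $s=2$ and* (iii). Take a finite set of atoms of total mass at least $1-1/K$, and arrange it by increasing values of $z(x)=\sqrt K\,|P_1(x)-P_2(x)|$. Cut it into consecutive groups $A_1^K,A_2^K,\dots$, closing the $m$-th group as soon as the sum of $\mu(x)z(x)$ over it reaches $\eta2^{-m}$. Let $x_m$ be the atom that closes it, and put $z_m^K=z(x_m)$. If the atoms run out before group $m$ is closed, put $A_m^K=\emptyset$ and $z_m^K=\infty$.

The unlisted atoms of the finite set have $\sum\mu(x)z(x)\le\eta$, and the atoms outside it contribute at most $1/K$. This gives (A). Also $\mu(A_m^K)\ge\eta2^{-m}/z_m^K$.

Pass to a diagonal subsequence along which each $z_m^K$ tends to a limit $z_m\le\infty$, and the indicator of each $A_m^K$ converges at every atom. The limit sets $A_m$ are disjoint, and dominated convergence gives $\mu(A_m)\ge\eta2^{-m}/z_m$. So (iii) implies (17).

For large $K$ and $i>m_l$, the gap $b=|P_1(x_i)-P_2(x_i)|$ exceeds $4^l/\sqrt K$. For $k\in I_l$, (5) then gives
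$$r_k(P(x_i))\le be^{-kb^2/2}\le Cb^{-2}k^{-3/2}\le C2^{-l}/\sqrt K,$$
which proves (B).

*Conclusion in both cases.* By (17) all $m_l$ are finite. Since $\sum_{m\ge m'}g(m)\le Cg(m')$, we have
$$\sum_lg(m_l)\ge c\sum_mg(m)\,\#\{l:z_m>4^l\}=\infty.$$

Let $F_l$ be the event that, for some $k\in I_l$, class 1 leads at all listed atoms $x_i$ with $i\le m_l$. This event and the first such $k$ depend only on the labels at those atoms. By (A), (B), independence and Markov's inequality, for large $K$
$$P(F_l,\ Y_K>3\eta)\le C2^{-l}/\eta.$$

Fix $l_0<l_1$ and apply Lemma 2 at the listed atoms with $i\le m_{l_1}$, adding independent standard walks if the list is shorter. These walks have uniformly bounded steps and a fixed covariance. After rescaling they therefore converge to independent Brownian motions $W_i$, although their step laws may vary with $K$. The events in Lemma 4 are open in the uniform topology. Hence
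$$\limsup_KP(Y_K>3\eta)\le C2^{-l_0}/\eta+q(l_0,l_1),$$
where $q(l_0,l_1)$ is the probability that the Brownian event of Lemma 4 occurs for no $l\in[l_0,l_1]$. By that lemma, $q(l_0,l_1)\to0$ as $l_1\to\infty$. Letting $l_0\to\infty$ afterwards gives $P(Y_K>3\eta)\to0$. This proves (i) and finishes the proof of Theorem 2. $\square$
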